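# Superlinear Convergence under Relative Weak Convexity and Sharpness: The Exact Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi and Ahookhosh proved that the projected subgradient algorithm converges linearly on sharp, relatively weakly convex problems in $\mathbb R^n$. We show that every such problem can be solved superlinearly. We add to their algorithm a step that intersects $n+1$ random linearizations. After $k$ evaluations of the function and a subgradient, the resulting method is almost surely within $k^{-(1-o(1))k/(n+1)}$ of a global minimizer. The optimal value is not needed, and minimizers need not be isolated. A matching lower bound shows that, in fixed dimension, the randomized oracle complexity of the class is $(n+1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

**Keywords:** Relatively weakly convex functions, Sharpness, Superlinear convergence, Oracle complexity.

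**Mathematics Subject Classification:** 90C26, 90C60, 49J52.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in X}f(x)\tag{1.1}$$
under the following hypotheses.

**Assumption 1.1 (Basic assumptions).** There are an open convex set $U\subseteq\mathbb R^n$ and constants $\rho,\mu>0$ such that:

- **(a)** the kernel $h:U\to\mathbb R$ is convex and continuously differentiable;
- **(b)** $f:U\to\mathbb R$ is $\rho$-weakly convex relative to $h$, that is, $f+\rho h$ is convex;
- **(c)** $X\subseteq U$ is nonempty, closed and convex;
- **(d)** $\mathcal X^*:=\operatorname{argmin}_Xf$ is nonempty, and $f(x)-f^*\ge\mu\operatorname{dist}(x;\mathcal X^*)$ on $X$, where $f^*:=\min_Xf$.

This is the setting of Rahimi and Ahookhosh [10], except that $h$ need not be Legendre. It contains the sharp convex and sharp weakly convex problems. The standard method for it is the projected subgradient algorithm (PSGA)
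$$x_{k+1}=\operatorname{proj}_X\big(x_k-\alpha_k\zeta_k/\|\zeta_k\|\big),\qquad\zeta_k\in\partial f(x_k).$$
With geometrically decaying step-sizes, its linear convergence is classical in the convex case [6] and was proved in [5] for weakly convex functions. The main theorem of [10] covers relatively weakly convex functions under the additional growth condition
$$\min_{z\in\operatorname{proj}_{\mathcal X^*}(x)}D_h(z,x)\le G_h\operatorname{dist}^{1+\nu}(x;\mathcal X^*)\quad\text{on }\ \mathcal T:=\Big\{x\in X:\operatorname{dist}(x;\mathcal X^*)<\big(\tfrac{\mu}{\rho G_h}\big)^{1/\nu}\Big\}.\tag{1.2}$$
Here $D_h$ is the Bregman distance and $\nu\in(0,1]$. If subgradients are bounded by $L$ on $\mathcal T$ and PSGA starts sufficiently deep in $\mathcal T$, that theorem gives $\|x_k-x^*\|=O(q^k)$ for some $x^*\in\mathcal X^*$, with $1-q$ of order $(\mu/L)^2$. The sequel [11] treats more general step-sizes and again obtains linear convergence for geometric ones.

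Two known lower bounds suggest that a linear rate is the best possible. When the dimension may grow with the number of oracle calls, subgradient methods are minimax optimal for convex problems with error bounds [12]. In fixed dimension and without sharpness, convex minimization requires order $n\ln(1/\varepsilon)$ calls [8]. Neither bound applies to sharp problems in fixed dimension.

The closest superlinear result is that of Charisopoulos and Davis [3], whose method converges doubly exponentially on sharp problems. It requires $f^*$ and a two-sided semismoothness estimate of Hölder order that is uniform along the solution set. Such an estimate can fail even for convex functions. In one variable, bounds of the form $\log/\log\log$ are known for Newton's method in fractional optimization; see [9]. To our knowledge, no worst-case superlinear rate was known under Assumption 1.1 in general dimension, even for convex $f$.

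### 1.1 Contribution

**(i) A superlinear rate.** Under Assumption 1.1 alone, we replace the bound $O(q^k)$ by
$$\|\hat x_k-x^*\|\le k^{-(1-o(1))\,k/(n+1)}\quad\text{almost surely},$$
where $k$ counts oracle calls (Theorem 4.6). The required initialization has a cost independent of the target accuracy. Under (1.2), PSGA provides it from any point of $\mathcal T$ (Proposition 3.2). A deterministic version has the same rate with $(n+1)^2$ in place of $n+1$ (Theorem 4.7).

**(ii) Optimality, including the constant.** No randomized method improves the constant $n+1$ (Theorem 4.8). Thus the leading term of the oracle complexity is independent of the kernel, of $\rho$, and of the condition number $L/\mu>1$.

Unlike PSGA, the method uses function values, which is unavoidable (Remark 4.9). It may also query points of $U$ slightly outside $X$. Its lower-order terms grow at least exponentially with $n$, so the results concern high accuracy in fixed dimension.

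The proof rests on the fact that a relatively weakly convex function is nearly conical about any given point at all but a few scales. Counting exceptional scales with a monotone quantity is the principle of quantitative differentiation [4]. Treating linearizations as equations is the idea of [3], and our successive choice of orthogonal directions resembles that of [2].

### 1.2 Organization

Section 2 fixes the notation and the oracle model. Section 3 describes the objective near its minimizers. Section 4 gives the algorithm, its rates and the lower bound. Section 5 concludes with open questions.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb B(x;r)$ for the closed Euclidean ball. For a subspace $V$, $\Pi_V$ is the orthogonal projection onto $V$ and $\mathbb B_V$ is its unit ball. The symbol $\operatorname{avg}$ denotes an average with respect to the uniform distribution. In PSGA, $\zeta/\|\zeta\|$ is read as $0$ when $\zeta=0$.

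We use two standard results.

**Fact 2.1 (Auerbach's lemma [7]).** A finite-dimensional normed space has a basis of unit vectors $\varphi_i$ such that $|c_i|\le\|\sum_lc_l\varphi_l\|$ for all coefficients $c$ and all $i$.

**Fact 2.2 (Azuma's inequality [1]).** A sum of $J$ martingale differences, each bounded by $1$ in absolute value, exceeds $t>0$ with probability at most $e^{-t^2/(2J)}$.

### 2.2 Bregman distance and subgradients

Let $D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Since $f$ is a convex function minus a $C^1$ function, it is locally Lipschitz and $\partial f=\partial(f+\rho h)-\rho\nabla h$. The convex sum rule therefore applies to $f$, and
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-\rho D_h(y,x),\qquad x,y\in U,\ \zeta\in\partial f(x).\tag{2.1}$$

### 2.3 Oracle complexity

An *oracle call* at $x\in U$ returns $f(x)$ and $\zeta(x)$, where $\zeta(\cdot)$ is an arbitrary fixed Borel selection of $\partial f$. Projections onto $X$ are not counted.

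Fix $U,h,\rho,X$, constants $0<\mu<L$, a point $x_0\in X$ and a radius $D>0$. Let $\mathcal F$ be the class of functions $f$ that satisfy Assumption 1.1, have $\operatorname{dist}(x_0;\mathcal X^*)\le D$, and have all subgradients bounded by $L$ on $U\cap\mathbb B(x_0;2D)$. Every problem satisfying Assumption 1.1 lies in such a class, after shrinking $U$ if necessary.

We denote by $\operatorname{Comp}(\varepsilon)$ the least $k$ with the following property. Some randomized method makes at most $k$ calls and, for every $f\in\mathcal F$ and every oracle, returns a point within $\varepsilon$ of $\mathcal X^*$ with probability at least $1/2$.

## 3 Relatively weakly convex functions near sharp minimizers

We first localize the problem and remove the constraint. Given $L\ge\mu$ and $\varrho>0$, put
$$\tau:=\frac\mu L,\qquad\sigma:=\frac\tau8,\qquad\kappa:=\frac\sigma{30n},\qquad r_1:=\frac{\kappa\varrho}{25}.$$

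**Definition 3.1 (Warm start).** A point $\bar x\in X$ is a *warm start* with parameters $(\varrho,L)$ if $\mathbb B(\bar x;3\varrho)\subseteq U$, $f(\bar x)-f^*\le\mu r_1/3$, and
$$\|\zeta\|\le L,\qquad\rho\|\nabla h(x)-\nabla h(\bar x)\|\le\kappa L\qquad\text{for all }x\in\mathbb B(\bar x;3\varrho),\ \zeta\in\partial f(x).$$

**Proposition 3.2 (Finding a warm start).**

- **(a)** For each class $\mathcal F$ there are $\varrho>0$ and a finite set $Y\subseteq X$ such that, for every $f\in\mathcal F$, any minimizer of $f$ over $Y$ is a warm start with parameters $(\varrho,L)$.
- **(b)** Suppose that (1.2) holds and subgradients are bounded on $\mathcal T$. From any $x_0\in\mathcal T$, all sufficiently late iterates of PSGA with suitable geometric step-sizes are warm starts with common parameters.

*Proof.* (a) The set $Z:=X\cap\mathbb B(x_0;D)$ is compact and convex. Choose $\varrho\le D/3$ so small that, for every $\bar x\in Z$, we have $\mathbb B(\bar x;3\varrho)\subseteq U$ and the condition on $\nabla h$ holds. Let $Y$ be a $\mu r_1/(3L)$-net of $Z$. Since $Z$ contains a minimizer and $f$ is $L$-Lipschitz on $Z$, we get $\min_Yf-f^*\le\mu r_1/3$.

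(b) This is the argument of [5, 6, 10]. Let $L_0$ bound the subgradients on $\mathcal T$, and write $d_k:=\operatorname{dist}(x_k;\mathcal X^*)$. Choose $A$ with $d_0<A<(\mu/(\rho G_h))^{1/\nu}$, and set
$$t:=\min\{2^{-1/2},(\mu-\rho G_hA^\nu)/L_0\},\qquad q:=\sqrt{1-t^2},\qquad\alpha_k:=tAq^k.$$
If $d_k\le Aq^k$, then (1.2), (2.1) and sharpness give
$$d_{k+1}^2\le d_k^2-2t\alpha_kd_k+\alpha_k^2\le\max\{t^2,1-t^2\}A^2q^{2k}=A^2q^{2k+2}.$$
The steps are summable, so $x_k$ converges to a minimizer. The claim follows from the local Lipschitz continuity of $f$ and the continuity of $\nabla h$ at that point. ∎

From now until Section 4.3, we fix a warm start and set $\Omega:=\mathbb B(\bar x;\varrho)$. The letters $C,C_1$ denote positive constants depending only on $n$ and $\tau$, and $C$ may change from line to line. Define
$$F:=\frac{f+2L\operatorname{dist}(\cdot\,;X)}{3L},\qquad F^*:=\frac{f^*}{3L},\qquad H:=\frac{\rho\,(h-\langle\nabla h(\bar x),\cdot\rangle)}{3L}.$$
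Both $H$ and $F+H$ are convex, and $\|\nabla H\|\le\kappa/3$ on $\mathbb B(\bar x;3\varrho)$. One oracle call and one projection give the value and a subgradient of $F$. Moreover, $F(\bar x)-F^*\le\sigma r_1$.

**Lemma 3.3 (Exact penalty).** Let $x,y\in\Omega$ and $\zeta\in\partial F(x)$. Then:

- **(a)** $\|\zeta\|\le1$ and $F(y)\ge F(x)+\langle\zeta,y-x\rangle-\kappa\|y-x\|$;
- **(b)** $F(x)-F^*\ge\frac\tau3\operatorname{dist}(x;\mathcal X^*)$;
- **(c)** $\|\zeta\|\ge2\sigma$ whenever $F(x)>F^*$.

*Proof.* Assertion (a) holds on all of $\mathbb B(\bar x;3\varrho)$, by the sum rule, the convexity of $F+H$, and the bound $D_H(y,x)\le\|\nabla H(y)-\nabla H(x)\|\|y-x\|$.

For (b), the point $p:=\operatorname{proj}_X(x)$ lies in $\Omega$, so
$$3L(F(x)-F^*)\ge f(p)-f^*+L\|x-p\|\ge\mu\operatorname{dist}(x;\mathcal X^*).$$

For (c), we have $\operatorname{dist}(\bar x;\mathcal X^*)\le\varrho$, so a minimizer nearest to $x$ lies in $\mathbb B(\bar x;3\varrho)$. Taking it as $y$ in (a) and using (b) gives $\|\zeta\|\ge\tau/3-\kappa\ge2\sigma$. ∎

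### 3.1 Optimization landscape across scales

The function $G:=F+2H$ is convex and $2$-Lipschitz on $\Omega$. For a fixed center $z\in\Omega$, define
$$Q_F(R,w):=\frac{F(z+Rw)-F(z)}R,\qquad Q_G(R,w):=\frac{G(z+Rw)-G(z)}R.$$
The quotient $Q_G$ is nondecreasing in $R$, is $2$-Lipschitz in $w$, and satisfies $|Q_G|\le2\|w\|$. Its increments control the deviation of $F$ from a cone with apex $(z,F(z))$.

**Lemma 3.4 (Nearly conical behavior).** Let $z,z+2Rw\in\Omega$, $p:=z+Rw$, $\zeta\in\partial F(p)$ and $0<R'\le R$. Then
$$|F(p)+\langle\zeta,z-p\rangle-F(z)|\le2R\,[Q_G(2R,w)-Q_G(R,w)],\tag{3.1}$$
$$|Q_F(R,w)-Q_F(R',w)|\le Q_G(R,w)-Q_G(R',w).\tag{3.2}$$

*Proof.* For a convex function $g$ and $\xi\in\partial g(p)$,
$$0\le g(z)-g(p)-\langle\xi,z-p\rangle\le g(z)-2g(p)+g(2p-z).$$
Apply this to $F+H$ and to $H$. Their difference is $F$ and their sum is $G$, so (3.1) follows from $|a-b|\le a+b$ for $a,b\ge0$. The same inequality, applied to the increments of their nondecreasing difference quotients, gives (3.2). ∎

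The apex cannot be located along a direction in which $F$ is almost constant. Sharpness allows us to discard such directions. Call a unit vector $v$ *flat* on a set if $|\langle\zeta,v\rangle|\le28\kappa$ for all subgradients $\zeta$ of $F$ at points of that set. Call a subspace $V$ *admissible* on the set if $V^\perp$ has an orthonormal basis of flat vectors.

**Lemma 3.5 (Flat directions).**

- **(a)** Let $\mathbb B(x;2R)\subseteq\Omega$ and $\|v\|=1$. If $F(x\pm Rv)-F(x)\le25\kappa R$ for both signs, then $v$ is flat on $\mathbb B(x;\kappa R)$.
- **(b)** If $s>0$ and $V$ is admissible on $\mathbb B(y;s)\subseteq\Omega$, then
$$\min_{y+s\mathbb B_V}F\le\max\{F^*,F(y)-\sigma s\}.$$

*Proof.* (a) For $p\in\mathbb B(x;\kappa R)$ and $\zeta\in\partial F(p)$, Lemma 3.3(a) gives
$$\pm R\langle\zeta,v\rangle\le F(p\pm Rv)-F(p)+\kappa R\le28\kappa R.$$

(b) Let $p$ minimize $F+\sigma\|\cdot-y\|$ over $y+s\mathbb B_V$. If $\|p-y\|=s$, then $F(p)\le F(y)-\sigma s$. Otherwise, optimality yields $\zeta\in\partial F(p)$ with $\|\Pi_V\zeta\|\le\sigma$. Then $\|\zeta\|\le\sigma+28n\kappa<2\sigma$, so $F(p)=F^*$ by Lemma 3.3(c). ∎

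## 4 Projected subgradient algorithm with apex steps

For each nonzero subspace $V$, fix a $\kappa$-net $\mathcal N_V=-\mathcal N_V$ of its unit sphere with at most $2(3/\kappa)^n$ points. The algorithm maintains a subspace $V$ and a table of measured slopes $\psi:\mathcal N_V\to\mathbb R$. It uses two routines.

**Routine $\operatorname{Sub}(y,s)$.** Let $N:=\lceil16/\sigma^2\rceil$. Starting at $y$, take $N$ steps of PSGA for $F$ on $y+s\mathbb B_V$ with constant step-size $s/\sqrt N$. Return the queried point of least value.

**Routine $\operatorname{Apex}(y,R)$.** Let $d:=\dim V$ and $v_0:=0$. For $l=0,\dots,d$:

1. If $l\ge1$, choose a unit vector $e_l\in V$ orthogonal to $\zeta_i-\zeta_0$ for all $i<l$. Choose $v_l\in\mathcal N_V$ with $\|v_l-e_l\|\le\kappa$. Reverse both vectors if necessary, so that
$$\psi(v_l)-\langle\zeta_0,v_l\rangle\ge\tfrac12\big(\psi(v_l)+\psi(-v_l)\big).\tag{4.1}$$
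2. Query the *probe* $p_l:=y+R(v_l+\kappa u_l)$, where $u_l\in\mathbb B_V$. This gives $\zeta_l\in\partial F(p_l)$ and the linearization $\ell_l:=F(p_l)+\langle\zeta_l,\cdot-p_l\rangle$.

Return the point of $y+V$ at which $\ell_0=\dots=\ell_d$. The routine *fails* if this $d\times d$ linear system is singular.

In the *randomized* version, each $u_l$ is drawn afresh and uniformly from $\mathbb B_V$. In the *deterministic* version, $u_l=0$. All other choices follow fixed Borel rules.

Given ratios $\theta_j\in(0,\kappa]$, set
$$\lambda_j:=\ln(j+2),\qquad m_j:=\lceil\lambda_j\rceil,\qquad r_{j+1}:=\theta_j^{m_j}r_j,\qquad R_j:=5r_j/\kappa.$$

> **Algorithm 1 (PSGA with apex steps).**
> Start with $x_1:=\bar x$ and $V:=\mathbb R^n$. In round $j=1,2,\dots$, report $\operatorname{proj}_X(x_j)$ and do the following.
>
> 1. **Scan.** Compute $\psi(v):=(F(x_j+R_jv)-F(x_j))/R_j$ for all $v\in\mathcal N_V$. If $\max\{\psi(v),\psi(-v)\}\le25\kappa$ for some $v$, replace $V$ by $V\cap v^\perp$ and repeat this step. If $V=\{0\}$, stop.
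> 2. **Extrapolate.** Set $y_0:=x_j$ and $y_{i+1}:=\operatorname{Apex}(y_i,\theta_j^iR_j)$ for $i=0,\dots,m_j$. Go to Step 4 as soon as the routine fails or $\|y_{i+1}-x_j\|>4r_j$.
> 3. **Test.** Let $y:=y_{m_j+1}$. If $F(y)-F(\operatorname{Sub}(y,r_{j+1}))<\sigma r_{j+1}/2$, set $x_{j+1}:=y$ and end the round.
> 4. **Fall back.** Set $y:=x_j$ and $s:=r_j$. While $s>r_{j+1}$, replace $y$ by $\operatorname{Sub}(y,s)$ and then halve $s$. Set $x_{j+1}:=y$.

Let $V_j$ be the subspace after the scan of round $j$. Let $T_J$ be the number of calls in the first $J$ rounds, and let $\hat x_k$ be the last point reported within $k$ calls.

The first two lemmas show that the algorithm converges whatever the apex steps return.

**Lemma 4.1 (Basic inequalities I).** If $V$ is admissible on $\mathbb B(y;s)\subseteq\Omega$, then $y^+:=\operatorname{Sub}(y,s)$ satisfies
$$F(y^+)\le\max\{F^*,F(y)-\sigma s\}+\sigma s/2.$$
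Consequently:

- **(a)** if $F(y)-F^*\le\sigma s$, then $F(y^+)-F^*\le\sigma s/2$;
- **(b)** if $F(y)-F(y^+)<\sigma s/2$, then $F(y)-F^*<\sigma s$.

*Proof.* Let $p$ minimize $F$ on $y+s\mathbb B_V$. Let $p_t$ be the queried points, $\zeta_t$ their subgradients, and $\alpha:=s/\sqrt N$. Nonexpansiveness of the projection gives
$$2\alpha\sum_{t<N}\langle\zeta_t/\|\zeta_t\|,p_t-p\rangle\le s^2+N\alpha^2=2s^2.$$
Since $\|\zeta_t\|\le1$, some $t$ has $\langle\zeta_t,p_t-p\rangle\le s/\sqrt N\le\sigma s/4$. By Lemma 3.3(a),
$$F(p_t)\le F(p)+\sigma s/4+2\kappa s\le F(p)+\sigma s/2.$$
Lemma 3.5(b) completes the proof. ∎

**Lemma 4.2 (Convergence analysis).** In every run, the balls $B_j:=\mathbb B(x_j;5r_j)$ are nested and $F(x_j)-F^*\le\sigma r_j$. There is a point $x^*\in\mathcal X^*$ that lies in $B_j\cap(x_j+V_j)$ for all $j$. If round $j$ falls back, then
$$\|x_j-x^*\|\le3r_j.\tag{4.2}$$

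*Proof.* An accepted round moves the iterate by at most $4r_j$, and a fallback moves it by at most $2r_j$. Since $5r_{j+1}\le r_j$, the balls are nested. Since $R_1=\varrho/5$, all queries lie in $\Omega$.

The discarded directions are orthonormal. By Lemma 3.5(a), a direction discarded in round $i$ is flat on $B_i$, hence on every later ball. Thus $V_j$ is admissible on $B_j$, which contains every ball used by $\operatorname{Sub}$ in round $j$. The bound on $F(x_j)-F^*$ follows by induction, using Lemma 4.1(b) after Step 3 and Lemma 4.1(a) after Step 4.

If the algorithm stops in round $j$, Lemma 3.5(b) with $V=\{0\}$ gives $F(x_j)=F^*$, and we set $x^*:=x_j$. Otherwise we set $x^*:=\lim x_j$. In both cases $F(x^*)=F^*$, so $x^*\in\mathcal X^*$ by Lemma 3.3(b). All moves from round $j$ onward lie in $V_j$, so $x^*\in B_j\cap(x_j+V_j)$. After a fallback, $\|x_j-x^*\|\le2r_j+5r_{j+1}\le3r_j$. ∎

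It remains to show that fallbacks are rare. We apply Section 3.1 with center $z=x^*$ and define
$$\Phi_V(R):=\operatorname*{avg}_{w\in2\mathbb B_V}Q_G(R,w)+\sum_{v\in\mathcal N_V}Q_G(R,v),\qquad\Delta_j:=\Phi_{V_j}(2R_j)-\Phi_{V_j}(R_{j+1}).$$
We set $\Delta_j:=0$ once the algorithm has stopped. Each $\Phi_V$ is nondecreasing on $(0,2R_1]$, with $|\Phi_V|\le C$. At most $n$ nonzero subspaces occur as $V_j$, and the intervals $[R_{j+1},2R_j]$ with $j$ of the same parity are disjoint. Hence, in every run,
$$\Delta_j\ge0,\qquad\sum_j\Delta_j\le C.\tag{4.3}$$

The point $x^*$ depends on the random probes. We therefore need an estimate that holds at all points simultaneously.

**Lemma 4.3 (Random linearizations).** Condition on the history before a random probe, and let $\ell^u$ be the linearization obtained when the draw equals $u$. There is a random variable $K\ge0$, with conditional mean at most $n+2$, such that almost surely
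$$|\ell^u(x)-t|\le K\operatorname*{avg}_{u'\in\mathbb B_V}|\ell^{u'}(x)-t|\qquad\text{for all }(x,t)\in\mathbb R^n\times\mathbb R.$$

*Proof.* Let $K$ be the supremum of the ratio of $|\ell^u(x)-t|$ to its average, over rational $(x,t)$ for which the average is nonzero. The functions $u\mapsto\ell^u(x)-t$ span a subspace of dimension at most $n+2$ in $L^1$ of the uniform distribution. Take a basis $(\varphi_i)$ of this subspace as in Fact 2.1. Then $K\le\sum_i|\varphi_i(u)|$ almost surely, which bounds the mean. The asserted inequality holds almost surely for all rational $(x,t)$, and it extends by continuity. ∎

Let $K_j$ be the sum of these variables over the probes made in round $j$. Given the earlier rounds, its conditional mean is at most $(n+2)(n+1)(m_j+1)\le C\lambda_j$. Put
$$E_j:=\begin{cases}K_j\Delta_j&\text{in the randomized version},\\ \Delta_j^{1/(n+1)}&\text{in the deterministic version}.\end{cases}$$
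In the randomized version, the next two lemmas hold almost surely.

**Lemma 4.4 (Basic inequalities II).** Suppose that $\Delta_j\le\kappa$ and that round $j$ calls $\operatorname{Apex}(y,R)$ with $\|y-x^*\|\le\kappa R$. Then the routine does not fail, and its output $y^+$ satisfies
$$\|y^+-x^*\|\le C_1E_jR.$$

*Proof.* Write $V=V_j$ and $p_l=x^*+Rw_l$. Then $w_l\in V$, $\|w_l-v_l\|\le2\kappa$ and $\|w_l\|\le3/2$. Also $R_{j+1}\le R\le R_j$.

*Conditioning of the system.* For $l\ge1$,
$$\begin{aligned}\langle\zeta_l,v_l\rangle&\ge\langle\zeta_l,w_l\rangle-2\kappa\ge Q_F(R,w_l)-4\kappa\ge Q_F(R,v_l)-6\kappa\\&\ge Q_F(R_j,v_l)-7\kappa\ge\psi(v_l)-9\kappa.\end{aligned}$$
The first line uses Lemma 3.3(a). The second uses (3.2) with $\Delta_j\le\kappa$, and then $\|x_j-x^*\|\le\kappa R_j$.

Since $F\ge F^*$ on $\Omega$, we have $\psi\ge-\sigma r_j/R_j\ge-\kappa$. After the scan, the right-hand side of (4.1) is therefore at least $12\kappa$. It follows that $\langle\zeta_l-\zeta_0,v_l\rangle\ge3\kappa$, and so $\langle\zeta_l-\zeta_0,e_l\rangle\ge\kappa$.

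The rows $a_l:=\Pi_V(\zeta_l-\zeta_0)$ of the system have norm at most $2$. Each has distance at least $\kappa$ from the span of the preceding rows. The determinant is thus at least $\kappa^d$ in absolute value, and the inverse has norm at most $C$. Since $\langle a_l,y^+-x^*\rangle=\ell_0(x^*)-\ell_l(x^*)$, we obtain
$$\|y^+-x^*\|\le C\max_l|\ell_l(x^*)-F^*|.\tag{4.4}$$

*Errors of the linearizations.* Let $\delta(w):=Q_G(2R,w)-Q_G(R,w)\ge0$. Its average over $2\mathbb B_V$ is at most $\Delta_j$. By (3.1), a linearization taken at $x^*+Rw$ has error at most $2R\delta(w)$ at $x^*$.

In the randomized version, apply Lemma 4.3 at $(x,t)=(x^*,F^*)$. With this point held fixed, averaging over $u'$ amounts to averaging over $w$ in a ball of $V$ of radius $\kappa$ contained in $2\mathbb B_V$. Hence
$$|\ell_l(x^*)-F^*|\le2(2/\kappa)^nK_j\Delta_jR.$$

In the deterministic version, note that $\delta$ is $4$-Lipschitz and $\delta(w_l)\le6$. Thus $\delta\ge\delta(w_l)/2$ on the ball of $V$ of radius $\delta(w_l)/12$ about $w_l$, and this ball lies in $2\mathbb B_V$. This gives $\delta(w_l)^{d+1}\le C\Delta_j$. As $\Delta_j\le1$,
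$$|\ell_l(x^*)-F^*|\le C\Delta_j^{1/(n+1)}R.$$

In both cases, (4.4) proves the claim. ∎

**Lemma 4.5 (Cause of a fallback).** If round $j$ falls back, then $\Delta_j>\kappa$ or $C_1E_j>\kappa\theta_j$.

*Proof.* Suppose that round $j$ falls back and that both inequalities fail. We show by induction that
$$\|y_i-x^*\|\le\kappa\theta_j^iR_j=5\theta_j^ir_j,\qquad i=0,\dots,m_j+1.$$
The case $i=0$ is Lemma 4.2. Given the bound for $i$, Lemma 4.4 shows that the next apex step does not fail and gives the bound for $i+1$. By (4.2), $\|y_{i+1}-x_j\|\le5\theta_jr_j+3r_j\le4r_j$. So Step 2 is not interrupted.

The final point $y=y_{m_j+1}$ satisfies
$$F(y)-F^*\le\|y-x^*\|\le5\kappa r_{j+1}<\sigma r_{j+1}/2.$$
Since $F\ge F^*$ on $\Omega$, it passes the test. The round therefore does not fall back, a contradiction. ∎

### 4.1 The randomized method

**Theorem 4.6 (Convergence rate with random probes).** Let Assumption 1.1 hold. Run the randomized version of Algorithm 1 from a warm start, with $\theta_j:=\min\{\kappa,\lambda_j^5/j\}$. Then $\hat x_k$ converges to a global minimizer $x^*$, and the following statements hold.

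- **(a)** Almost surely,
$$\limsup_{k\to\infty}\frac{\ln\|\hat x_k-x^*\|}{k\ln k}\le-\frac1{n+1}.$$
The same bound holds with $\operatorname{dist}(\hat x_k;\mathcal X^*)$ or $f(\hat x_k)-f^*$ in place of $\|\hat x_k-x^*\|$.
- **(b)** Let $\Lambda:=\ln(\varrho/\varepsilon)$. The number of calls after which $\hat x_k$ stays within $\varepsilon$ of $x^*$ is at most
$$(n+1+o(1))\,\frac{\Lambda}{\ln\Lambda}\qquad(\Lambda\to\infty),$$
both in expectation and with probability $1-o(1)$. The $o(1)$ terms depend only on $n$, $\tau$ and $\Lambda$.

*Proof.* Apart from a fallback, round $j$ makes at most $(n+1)(m_j+1)+C$ calls. A fallback makes $N\lceil m_j\log_2(1/\theta_j)\rceil\le C\lambda_j^2$ calls. If $W_J$ is the number of fallbacks in the first $J$ rounds, then
$$T_J\le(n+1)J\ln J+CJ+C\lambda_J^2W_J.\tag{4.5}$$

Suppose that round $j\le J$ falls back and $K_j\le\lambda_j^3$. Lemma 4.5 gives
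$$\Delta_j\ge\min\Big\{\kappa,\frac{\kappa\theta_j}{C_1\lambda_j^3}\Big\}\ge\frac{\lambda_J^2}{CJ}.$$
By (4.3), there are at most $CJ/\lambda_J^2$ such rounds.

By Markov's inequality, the event $K_j>\lambda_j^3$ has conditional probability at most $C/\lambda_j^2$. These bounds sum to at most $CJ/\lambda_J^2$ over $j\le J$. Hence $\mathbb EW_J\le CJ/\lambda_J^2$. By Fact 2.2 with $t=J/\lambda_J^2$, we also have $W_J\le CJ/\lambda_J^2$ outside an event of probability at most $\exp(-J/(2\lambda_J^4))$. Therefore
$$T_J\le(n+1)J\ln J+CJ\tag{4.6}$$
holds in expectation and with probability $1-o(1)$. By the Borel–Cantelli lemma, it also holds almost surely for all large $J$.

After round $J$, every reported point is within $5r_{J+1}$ of $x^*$, and
$$\ln\frac{r_1}{r_{J+1}}=\sum_{j\le J}m_j\ln\frac1{\theta_j}=(1+o(1))\,J\ln^2J.\tag{4.7}$$

Assertion (a) is trivial if the algorithm stops. Otherwise, let $T_J\le k<T_{J+1}$. By (4.6), almost surely $k\ln k\le(n+1+o(1))J\ln^2J$, and (4.7) gives the rate. The other two quantities are at most $\|\hat x_k-x^*\|$ and $L\|\hat x_k-x^*\|$, respectively.

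For (b), take the least $J$ with $5r_{J+1}\le\varepsilon$. By (4.7), $J\ln J=(1+o(1))\Lambda/\ln\Lambda$, and (4.6) completes the proof. ∎

### 4.2 The deterministic method

Randomness is needed in our analysis only for the leading constant.

**Theorem 4.7 (Convergence rate with deterministic probes).** Let Assumption 1.1 hold. Run the deterministic version of Algorithm 1 from a warm start, with $\theta_j:=\min\{\kappa,(\lambda_j^2/j)^{1/(n+1)}\}$. Then the conclusions of Theorem 4.6 hold in every run, with $(n+1)^2$ in place of $n+1$.

*Proof.* By Lemma 4.5, a fallback in round $j\le J$ forces
$$\Delta_j\ge\min\{\kappa,(\kappa\theta_j/C_1)^{n+1}\}\ge\lambda_J^2/(CJ).$$
Hence (4.3) and (4.5) give (4.6) in every run. The sum in (4.7) now equals $(1+o(1))J\ln^2J/(n+1)$. The rest of the proof is unchanged. ∎

### 4.3 Optimality of the rate

The lower bound uses a nested construction in the tradition of [8]. To preserve sharpness over $J$ levels, the slope decreases by only $O(1/J)$ at each level.

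**Theorem 4.8 (Exact oracle complexity).** Let $\mathcal F$ be any class from Section 2.3 for which $X$ has nonempty interior. Then
$$\operatorname{Comp}(\varepsilon)=(n+1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$
The lower bound holds already for convex piecewise affine functions with a unique minimizer.

*Proof.* The upper bound follows from Proposition 3.2(a) and Theorem 4.6(b). We prove the lower bound, with $\tau=\mu/L<1$.

*Construction.* Choose a finite ordered set $\mathcal A$ of rational vectors in the unit ball such that
$$g(x):=\max_{a\in\mathcal A}\langle a,x\rangle\ge\sqrt\tau\,\|x\|\qquad\text{for all }x.$$
For a large integer $J$, put
$$M:=\lceil\ln J\rceil,\qquad\gamma:=\frac{1-\sqrt\tau}J,\qquad s_i:=1-i\gamma,\qquad\vartheta:=\frac{\gamma\sqrt\tau}{13nM}.$$
Let $(\xi_i,\eta_i)$, $i=1,\dots,J$, be independent and uniform on $\{1,\dots,M\}^n\times\{1,\dots,M\}$. We call this pair *level $i$*. Fix $c_0$ in the interior of $X\cap\mathbb B(x_0;D)$, set $b_0:=0$, and define
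$$c_i:=c_{i-1}+\vartheta^i\xi_i,\qquad b_i:=b_{i-1}+\vartheta^i(nM+s_i\eta_i),$$
$$\phi_i(x):=b_i+s_ig(x-c_i),\qquad f:=L\max_{1\le i\le J}\phi_i.$$
At $x$, the oracle returns $f(x)$ and $Ls_ia$. Here $i$ is the least active index, and $a$ is the first maximizer in the definition of $g(x-c_i)$.

For $0\le i<l\le J$, we have
$$\|c_l-c_i\|\le b_l-b_i\le4nM\vartheta^{i+1},\qquad\|c_l-c_i\|\le2nM\vartheta^{i+1}.\tag{4.8}$$
Thus $f(c_J)=Lb_J$, while $f(x)\ge L\phi_J(x)\ge Lb_J+\mu\|x-c_J\|$. The function $f$ is convex and $L$-Lipschitz, and $c_J\in X\cap\mathbb B(x_0;D)$ for large $J$. Hence $f\in\mathcal F$ and $\mathcal X^*=\{c_J\}$.

Say that $x$ *hits* level $i$ if $\|x-c_i\|<\vartheta^i/2$, and that it *misses* otherwise. If $x$ misses level $i$ and $l>i$, then (4.8) gives
$$\phi_l(x)-\phi_i(x)\le6nM\vartheta^{i+1}-\gamma\sqrt\tau\,\vartheta^i/2<0.$$
The answer at $x$ is then determined by the levels below $i$ together with the *label*
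$$\big(a,\ \eta_i-\langle a,\xi_i\rangle\big),$$
where $a$ is the first maximizer in $g(x-c_i)$. Because $\mathcal A$ is finite and rational, there are at most $C_0M$ possible labels, with $C_0=C_0(n,\tau)\ge1$.

*Charging the queries.* Fix a deterministic method, and append its output to its list of queries. Examine the list in order, with a pointer that starts at level $1$, and stop when the pointer passes level $J$.

- A query that misses the current level is charged to that level, and we pass to the next query. After $n+1$ such charges, the pointer advances.
- If a query hits the current level, we call that level *lucky*. The pointer advances, and the same query is examined again.

Whether the pointer reaches level $i$, and the history up to that moment, depend only on the levels below $i$. Condition on those levels. The $t$-th query examined at level $i$ is then determined by the labels of the preceding $t-1$ misses.

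A given query hits for at most one value of $\xi_i$. So a hit with $t=1$ occurs for at most $M$ pairs $(\xi_i,\eta_i)$. For $2\le t\le n+1$, the value of $\xi_i$ and the first label also determine $\eta_i$. So a first hit at the $t$-th query occurs for at most $(C_0M)^{t-1}$ pairs. There are $M^{n+1}$ pairs in all, and therefore
$$\mathbb P(\text{level }i\text{ is lucky})\le\pi_J:=(n+1)C_0^n/M.$$
Note that $\pi_J\to0$ as $J\to\infty$.

*Conclusion.* By (4.8), an output at distance less than $\vartheta^J/2$ from $c_J$ hits every level. In that case the pointer passes all $J$ levels, and each level that is not lucky has been charged $n+1$ oracle calls. If the method makes at most $(n+1)(1-\sqrt{\pi_J})J$ calls, at least $\sqrt{\pi_J}\,J$ levels must then be lucky. By Markov's inequality, this has probability at most $\sqrt{\pi_J}$.

Averaging over the internal randomness extends this bound to randomized methods. Each such method therefore succeeds with probability at most $\sqrt{\pi_J}$ on some fixed $f\in\mathcal F$.

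Finally, take the largest $J$ with $\vartheta^J>2\varepsilon$. Since $\ln(1/\vartheta)=(1+o(1))\ln J$, we have $J=(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. This proves the lower bound. ∎

**Remark 4.9 (Function values are necessary).** Let $f(x)=|x-z|$ with $z$ uniform on $[-1,1]$. A method that sees only subgradients almost surely receives one of $2^k$ sign sequences in $k$ calls. It therefore locates $z$ within $\varepsilon$ with probability at most $2^k\varepsilon$. In particular, no step-size rule based on subgradients alone gives PSGA a worst-case superlinear rate.

## 5 Concluding remarks

Sharpness and relative weak convexity, which yield linear convergence of PSGA in [10], already suffice for the rate $k^{-(1-o(1))k/(n+1)}$. The exponent is optimal among randomized first-order methods.

Two questions remain open here. For deterministic methods, our results place the leading constant between $n+1$ and $(n+1)^2$. We also do not know whether the constant $n+1$ can be attained when all queries must lie in $X$.
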